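# Small Shocks in Decaying Burgers Turbulence and Entropic Repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistics of small shocks in inviscid decaying Burgers turbulence with a Gaussian potential initial velocity of energy spectrum $k^n$, for $-1<n\le 1$ and in any dimension $d$. For $-1<n<1$ we prove that the density of shocks of size $S$ met along a line is asymptotic to a power law as $S\to0$, with a positive amplitude and a power-law error. The exponent is the conjectured $\tau=(1-n)/2$. The proof identifies the shock density with the pressure of a Gaussian field on a hard wall, and shows that distant scales of this field decouple. In the marginal case $n=1$, with the cutoff removed before the viscosity, we find $\tau=0$ but no pure power law. We prove a logarithmic law instead, in integrated form and with an explicit constant.

---

The unforced Burgers equation $\partial_t v+(v\cdot\nabla)v=\nu\nabla^2v$ with a random initial velocity $v=\nabla V$ serves as a model of decaying turbulence, of the clustering of matter, and of a particle pinned by disorder [1]. As $\nu\to0$ the flow develops shocks. For Gaussian data with energy spectrum $E_0(k)\sim k^n$, their sizes are expected to have a density $S^{-\tau}$ at small $S$, with $\tau=(1-n)/2$. This is the one-dimensional Press–Schechter exponent of cosmology, and it is supported by simulations [2–4]. It is also the zero-dimensional case of the Narayan–Fisher relation for avalanches [5,6]. In that form Fyodorov, Le Doussal and Rosso [7] proposed it for the long-range cases $n\le1$. They measured $\tau\approx0$ at $n=1$, where they predicted a freezing transition.

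Exact size distributions are known in $d=1$ for (i) white-noise velocity, $n=0$, $\tau=1/2$ [8,9], (ii) Brownian velocity, $n=-2$, $\tau=3/2$ [10,11], and (iii) Kida's short-range potential, $\tau=-1$ [12]. All three rest on independence or on a Markov property. For other spectra there are theorems on large shocks [13] and, when $n<-1$, on the dimension of the regular Lagrangian points [14]. To our knowledge, in the range $-1<n\le1$ the exponent $\tau$ has been derived only for $d=1$, $n=0$.

In this Letter we prove the conjecture for all $-1<n<1$ and all $d$, as a pointwise asymptotic formula for the density. We then show that at $n=1$ it acquires a logarithmic correction. A shock is a tie between two minima, as in the droplet picture of [15]. Seen from one minimum, the potential is a Gaussian field conditioned to stay above a wall, and the ties are its contacts with that wall. Our main estimate says that moving the wall at one scale has little effect at distant scales. It combines the coupling of Langevin dynamics used by Funaki and Spohn [16] with exponential weights in the manner of Combes and Thomas [17]. The closest work on the conditioned field is that of Mönch [18], who constructed the local limit of one-dimensional fractional Brownian motion at its maximum for Hurst index below $1/2$; see also [19] on persistence. We do not use these results.

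We first take $-1<n<1$. The potential is then the continuous centred Gaussian field on $\mathbb R^d$ with
$$V(0)=0,\qquad \mathbb E[V(y)-V(z)]^2=|y-z|^{2H},\qquad H=\tfrac{1-n}2\in(0,1).\tag{1}$$
By the Cole–Hopf transformation, the inviscid solution is $v(x,t)=(x-y)/t$, where $y$ minimizes $V(y)+|y-x|^2/2t$. Self-similarity lets us set $t=1$, and we write $y(x)$ for the minimizer.

A shock on the line $x=se_1$ is a point where the minimizer is not unique. By Lemma 5 below there are then exactly two minimizers, and the size $S=y(x^+)-y(x^-)$ has first coordinate $S_1>0$. The velocity jumps by $-S$. Let $\rho(dS)$ be the mean number of shocks per unit length with size in $dS$. We also need the mean profile of the potential around the minimizer,
$$m(z)=\mathbb E\,[V(y(0)+z)-V(y(0))],\tag{2}$$
and the constants $c_\alpha$, $0<\alpha<2$, given by
$$|y|^\alpha=c_\alpha\int\frac{1-\cos q\cdot y}{|q|^{d+\alpha}}\,dq,\qquad c_\alpha=\frac{\alpha2^{\alpha-1}\Gamma(\frac{d+\alpha}2)}{\pi^{d/2}\Gamma(1-\frac\alpha2)}.\tag{3}$$

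**Theorem 1.** *Let $d\ge1$ and $0<H<1$. There are $a,\eta>0$, depending only on $d$ and $H$, such that $m(z)=a|z|^H[1+O(|z|^\eta)]$ as $z\to0$. The measure $\rho$ is finite, has a density near the origin, and as $S\to0$*
$$\rho(S)=A\,\frac{S_1^+}{|S|^{d+H}}\,\big[1+O(|S|^\eta)\big],\qquad A=\frac{2c_H^2}{c_{2H}}\,a,\tag{4}$$
*where $S_1^+=\max(S_1,0)$. Thus in every dimension the density of $|S|$ is asymptotic to a positive multiple of $|S|^{-(1-n)/2}$.*

At time $t$ the amplitude becomes $A/t$, by scaling. As a check take $d=1$, $H=1/2$. Brownian motion leaves its minimum as a three-dimensional Bessel process, so $a=2\sqrt{2/\pi}$. Then (4) gives $\rho(S)\sim(2\pi S)^{-1/2}$, the known white-noise result.

The proof begins with a decomposition of the field into scales. Constants $C,c>0$ depend only on $d$, $H$ and fixed cutoff functions. Put $\sigma=H+d/2$. By (1) and (3), the Cameron–Martin space $\mathcal H$ of $V$ consists of the real functions
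$$f(y)=\int(e^{iq\cdot y}-1)\hat f(q)\,dq,\qquad \|f\|^2=\frac2{c_{2H}}\int|q|^{2\sigma}|\hat f|^2dq<\infty .$$
The norm is invariant under $f\mapsto\lambda^{-H}f(\lambda\,\cdot)$, and $|f(y)|\le\|f\|\,|y|^H$.

By a *test function* we mean a $\psi\in C_c^\infty(\mathbb R^d)$ with $\psi(0)=0$. It belongs to $\mathcal H$, and
$$\langle f,\psi\rangle=\int f\,\mathcal L\psi\,dy,\qquad \mathcal L=\frac{2(-\Delta)^\sigma}{(2\pi)^dc_{2H}} .$$
Off the diagonal, the kernel of $\mathcal L$ is a multiple, possibly zero, of $|y-z|^{-2d-2H}$. We use this integral to define $\langle f,\psi\rangle$ whenever it converges. The Cameron–Martin formula then reads
$$\mathbb E\,G(V+\psi)=\mathbb E\big[G(V)\,e^{\langle V,\psi\rangle-\|\psi\|^2/2}\big].\tag{5}$$
If $\psi$ vanishes near $0$, two applications of (3) give
$$\langle|\cdot|^H,\psi\rangle=-\frac{2c_H}{c_{2H}}\int|q|^H\hat\psi\,dq=\frac{2c_H^2}{c_{2H}}\int\frac{\psi(y)}{|y|^{d+H}}\,dy.\tag{6}$$

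Let $D_k=\{2^{k-1}\le|y|\le2^{k+1}\}$ for $k\in\mathbb Z$.

**Lemma 1.** *(a) Let $\theta_k$ be supported in $D_k$, with the family $\theta_k(2^k\cdot)$ bounded in every $C^l$. Then $\sum_k\|\theta_kf\|^2\le C\|f\|^2$ for $f\in\mathcal H$.*

*(b) If $f,g\in\mathcal H$ are supported in $D_j$ and $D_k$, then $|\langle f,g\rangle|\le C2^{-|j-k|}\|f\|\|g\|$.*

*Proof.* (a) Let $g=(-\Delta)^{\sigma/2}f\in L^2$, and let $g_j$ be the $L^2$ norm of its part with frequencies $2^j\le|q|<2^{j+1}$. The integral of $|\hat f|$ over these frequencies is at most $C2^{-jH}g_j$.

Write $f=f_<+f_>-f_>(0)$, with $f_>(y)=\int_{|q|\ge1}e^{iq\cdot y}\hat f\,dq$. On $D_0$, the function $f_<$ and its derivatives are $O(\sum_{j<0}2^{j(1-H)}g_j)$. Also $f_>(0)=O(\sum_{j\ge0}2^{-jH}g_j)$. Since $\sigma>1/2$, for $|q|\ge1$ we have
$$\big||q'|^\sigma-|q|^\sigma\big|\le C|q|^{\sigma-1/2}(1+|q'-q|)^{\sigma+1}.$$
Young's inequality in Fourier space therefore gives
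$$\|(-\Delta)^{\sigma/2}(\theta_0f_>)-\theta_0(-\Delta)^{\sigma/2}f_>\|_{L^2}\le C\sum_{j\ge0}2^{-j/2}g_j .$$
Finally $(-\Delta)^{\sigma/2}f_>-g$ is bounded by $C\sum_{j<0}2^{jd/2}g_j$. Adding these bounds and rescaling,
$$\|\theta_kf\|\le C\|\theta_kg\|_{L^2}+C\sum_j2^{-\min(H,1-H)|j+k|}g_j .$$
Square and sum over $k$.

(b) Only $k\ge j+3$ needs a proof. The kernel of $\mathcal L$ is then $O(2^{-2k(d+H)})$ on $D_j\times D_k$. Moreover $\|f\|_{L^1}\le C2^{j(d+H)}\|f\|$, and likewise for $g$. ∎

Fix a smooth radial partition of unity $\chi_k=\chi_0(2^{-k}\cdot)\ge0$ on $\mathbb R^d\setminus\{0\}$, with $\chi_k$ supported in $D_k$. For $0<\epsilon<\min(H,1-H)$ put $w_k=2^{-2\epsilon|k|}$, $w=\sum_kw_k\chi_k$, and
$$\|f\|_*^2=\sum_kw_k\|\chi_kf\|^2,\qquad [f]=\sup_{y\ne0}\frac{|f(y)|}{|y|^H}\min(|y|,|y|^{-1})^\epsilon .$$
For test functions supported in $|y|\le4$, and a fixed integer $l$,
$$[f]\le C\|f\|_*,\qquad |\langle f,\psi\rangle|\le C[f]\,\|\psi\|_{C^l}.\tag{7}$$

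**Lemma 2.** *Let $\epsilon$ be small enough. If $f\in\mathcal H$ and $\|\phi\|_*<\infty$, then $wf$ and $w\phi$ belong to $\mathcal H$, and*
$$\langle wf,f\rangle\ge c\|f\|_*^2,\qquad|\langle w\phi,f\rangle|\le C\|\phi\|_*\|f\|_* .$$

*Proof.* By Lemma 1(b), a series of functions supported in the shells $D_k$ converges in $\mathcal H$ when their norms are square summable. This gives the first assertion and justifies expanding the scalar products. The upper bound then follows from Lemma 1(b).

For the lower bound let $u_k=\sqrt{w_k}\chi_kf$ and $u=\sum u_k$. Since $|\sqrt{w_k/w_j}-1|\le2^{\epsilon|j-k|}-1$,
$$\langle wf,f\rangle=\sum_{j,k}\sqrt{w_k/w_j}\,\langle u_k,u_j\rangle\ge\|u\|^2-C\epsilon\|f\|_*^2 .$$
Now $u_k=\theta_ku$ with $\theta_k=\sqrt{w_k}\chi_k/\sum_j\sqrt{w_j}\chi_j$. Lemma 1(a) gives $\|f\|_*^2\le C\|u\|^2$, uniformly in $\epsilon$. ∎

We fix such an $\epsilon$ and turn to the field above a wall. For $\Lambda\subset\mathbb R^d\setminus\{0\}$ and a continuous function $b$ on $\mathbb R^d\setminus\{0\}$, let
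$$\Omega(b,\Lambda)=\{V\ge b\text{ on }\Lambda\},\qquad\mathcal M(b,\Lambda)(y)=\mathbb E[V(y)\mid\Omega(b,\Lambda)] .$$
We omit $\Lambda$ when it is all of $\mathbb R^d\setminus\{0\}$. The next lemma is the decoupling estimate.

**Lemma 3.** *If $\Omega(b,\Lambda)$ and $\Omega(b',\Lambda)$ have positive probability, then*
$$[\mathcal M(b',\Lambda)-\mathcal M(b,\Lambda)]\le C\|b'-b\|_*,$$
*with $C$ independent of $\Lambda$, $b$ and $b'$.*

*Proof.* Exhausting a countable dense subset of $\Lambda$, we may suppose $\Lambda$ finite. Test functions take arbitrary values on $\Lambda$, so the covariance matrix of $V|_\Lambda$ has an inverse $J$. For $h\in\mathbb R^\Lambda$ let $\tilde h=\mathbb E[V\mid V|_\Lambda=h]\in\mathcal H$. This function extends $h$, and the reproducing property gives
$$\langle g,\tilde h\rangle=g|_\Lambda\cdot Jh\qquad\text{for all }g\in\mathcal H.\tag{8}$$

Replace the hard wall by the convex penalty $U(x)=\frac K2\min(x,0)^2$ at each site. Consider the Langevin equation in $\mathbb R^\Lambda$,
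$$dX=-\big(JX+U'(X-b)\big)\,dt+\sqrt2\,d\mathcal B,$$
where $\mathcal B$ is a Brownian motion. Let $X'$ solve it with $b'$ in place of $b$, with the same noise and starting point. Put $h=X'-X$ and $\phi=b'-b$.

At each site $U'(X'-b')-U'(X-b)$ has the sign of $h-\phi$. Hence, by (8) and Lemma 2,
$$\frac12\frac d{dt}\sum_{y\in\Lambda}w(y)(h-\phi)_y^2\le-\langle w(\tilde h-\phi),\tilde h\rangle\le-\frac c2\|\tilde h\|_*^2+C\|\phi\|_*^2 .$$
The sum on the left is nonnegative, so the long-time average of $\|\tilde h\|_*^2$ is at most $C\|\phi\|_*^2$. By the ergodic theorem, the time average of $\tilde h$ tends to the difference of the means of $V$ under the two penalized measures. By convexity this difference has $*$-norm at most $C\|\phi\|_*$. Use (7) and let $K\to\infty$. ∎

The flat wall $b=0$ gives an event of probability zero. We reach it through walls that are lowered at very small and very large scales:
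$$B_N=-\sum_{|k|>N}|k|\,2^{kH}\chi_k,\qquad\|B_N\|_*\le CN2^{-\epsilon N}.$$
We shall use the variables $Y_k=2^{-kH}\sup_{D_k}|V|$. They all have the same law, with Gaussian tails, and $|V|\le\sum_kY_k2^{kH}\chi_k$.

**Lemma 4.** *There are $a>0$ and $N_0$ such that, for $N\ge N_0$ and every $\Lambda$,*
$$\mathbb P(\Omega(B_N))\ge e^{-CN^{3/2}},\qquad[\mathcal M(B_N,\Lambda)]\le C,\qquad[\mathcal M(B_N)-a|\cdot|^H]\le CN2^{-\epsilon N}.$$

*Proof.* Let $\mathcal G$ be the event that $Y_k\le N^{1/4}$ for $|k|\le N$ and $Y_k\le|k|$ for $|k|>N$. It is symmetric under $V\to-V$, and has probability at least $1/2$ for large $N$. The test function $g=N^{1/4}\sum_{|k|\le N}2^{kH}\chi_k$ satisfies $\|g\|^2\le CN^{3/2}$. If $V-g\in\mathcal G$, then $V\ge B_N$. By (5), symmetry and Jensen's inequality, this has probability at least $\frac12e^{-\|g\|^2/2}$.

The second bound holds for $N=N_0$ because $\mathbb E|V(y)|\le|y|^H$ and $\Omega(B_{N_0},\Lambda)\supset\Omega(B_{N_0})$. Lemma 3 extends it to all $N$.

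By Lemma 3 again, $\mathcal M(B_N)$ converges at the stated rate to a radial function. For $1\le\lambda\le2$, the function $\lambda^{-H}\mathcal M(B_N)(\lambda\,\cdot)$ is the mean above the wall $\lambda^{-H}B_N(\lambda\,\cdot)$, whose $*$-norm also tends to zero. So the limit is homogeneous of degree $H$, and equals $a|y|^H$ for some $a$.

To see that $a>0$, take a test function $\psi\ge0$ supported in $D_0$ with $\psi(e_1)=1$. Note that $B_N(e_1)=0$. If $V-\psi\ge B_N$, then $V\ge B_N$ and $V(e_1)\ge1$. By (5) and Jensen's inequality,
$$\mathcal M(B_N)(e_1)\ge\frac{\mathbb P(V-\psi\ge B_N)}{\mathbb P(V\ge B_N)}\ge\exp\Big(-\langle\mathcal M(B_N),\psi\rangle-\tfrac12\|\psi\|^2\Big).$$
By (7), the right side is bounded away from zero. ∎

Before returning to the flow we rule out degenerate ties.

**Lemma 5.** *For fixed $x$ the minimizer is almost surely unique. Almost surely, at every point $se_1$ there are at most two minimizers, and if there are two their first coordinates differ.*

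*Proof.* For a closed ball $O$ with rational centre and radius, let
$$f_O(s)=\min_{y\in O}\big[V(y)+|y|^2/2-sy_1\big].$$
This function is concave and Lipschitz. Where it is differentiable, $f_O'=-y_1$ for every minimizer $y$ in $O$.

Take disjoint balls $O,O'$. Let $\mathcal N$ be the set of $s$ where one of $f_O,f_{O'}$ is not differentiable, or where their derivatives agree. The image of $\mathcal N$ under $f_O-f_{O'}$ has Lebesgue measure zero. Choose a test function $\psi$ that is constant on each ball and larger by one on $O$. Adding $\theta\psi$ to $V$ preserves $\mathcal N$ and shifts this image by $\theta$. By Fubini's theorem and (5), the image almost surely avoids $0$.

Thus tied minimizers have different first coordinates, and the zeros of $f_O-f_{O'}$ are isolated. Shifting $V$ on a third ball relative to the first two shows in the same way that none of these countably many zeros is a triple tie. The same shift gives $f_O(s)\ne f_{O'}(s)$ almost surely for fixed $s$. ∎

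We now compute the profile (2). Restrict $y$ to a copy of the lattice $\delta\mathbb Z^d$, $\delta\le1$, shifted by an independent uniform vector. Let $y_\delta(x)$ and $m_\delta$ be the corresponding minimizer and profile.

The variable $Y=\sup_y|V(y)|/(1+|y|)$ has Gaussian tails. Comparison with the lattice point nearest to $x$ gives, for $|x|\le1$,
$$|y_\delta(x)|\le C(1+Y),\qquad|V(y_\delta+z)-V(y_\delta)|\le C(1+Y)^2(1+|z|).\tag{9}$$
Since $y_\delta(0)\to y(0)$ almost surely, we get $m_\delta\to m$ pointwise. We also get $\langle m_\delta,\psi\rangle\to\langle m,\psi\rangle$ for every test function.

Put $\Lambda_\delta=\delta\mathbb Z^d\setminus\{0\}$ and $b_p(z)=p\cdot z-|z|^2/2$. Because $V$ has stationary increments, the velocity $p=-y_\delta(0)$ and the potential recentred at $y_\delta(0)$ have joint law
$$\delta^{-d}\,\mathbf 1_{\Omega(b_p,\Lambda_\delta)}\,\mathbb P(dV)\,dp.\tag{10}$$
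Hence $m_\delta$ is the average of $\mathcal M_p=\mathcal M(b_p,\Lambda_\delta)$ over $p$. By (9), all moments of $p$ are bounded uniformly in $\delta$.

Let $r\le2^{-N_0}$ and $N=\lceil\log_2(1/r)\rceil$. By scaling, $r^{-H}\mathcal M_p(r\,\cdot)=\mathcal M(b,\Lambda)$, where
$$\Lambda=\Lambda_\delta/r,\qquad b(z)=r^{1-H}p\cdot z-r^{2-H}|z|^2/2 .$$
We have $b(z)\le P|z|^H$ with $P=2(1+|p|^2)$. Define
$$b'=B_N+\big(b-P|z|^H\big)\sum_{k\ge N+2}\chi_k .$$
Then $b'\le B_N$, with equality for $|z|\le2^{N+1}$. Moreover
$$b-b'=b\sum_{k\le N+1}\chi_k-B_N+P|z|^H\sum_{k\ge N+2}\chi_k .$$
For $k\le N+1$, the term $\chi_kb$ has norm at most $CP2^{(k-N)(1-H)}$. Since $\epsilon<1-H$, it follows that $\|b-b'\|_*\le CPN2^{-\epsilon N}$. So Lemma 3 lets us replace $b$ by $b'$.

Next, $\Omega(b',\Lambda)$ contains $\Omega(B_N,\Lambda)$. On their difference $Y_k>k$ for some $k>N$, an event of probability at most $Ce^{-cN^2}$. The smaller event has probability at least $e^{-CN^{3/2}}$. By Cauchy–Schwarz, the two conditional means therefore differ by at most $C2^{-N}|z|^H$. Altogether,
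$$[\,r^{-H}\mathcal M_p(r\,\cdot)-\mathcal M(B_N,\Lambda)\,]\le CPN2^{-\epsilon N},\qquad[\,r^{-H}\mathcal M_p(r\,\cdot)\,]\le CP.\tag{11}$$
Average over $p$ and let $\delta\to0$ along powers of two. Then $\mathcal M(B_N,\Lambda)\to\mathcal M(B_N)$ pointwise, and Lemma 4 gives
$$[\,r^{-H}m(r\,\cdot)-a|\cdot|^H\,]\le Cr^{\epsilon/2}.\tag{12}$$
This proves the statement about $m$ in Theorem 1.

The shocks are obtained from the profile by Gaussian integration by parts. The velocities allowed in (10) form the convex cell
$$\mathcal C=\{p:\ p\cdot z\le V(z)+|z|^2/2\ \text{ for all }z\in\Lambda_\delta\}.$$
For $S\in\Lambda_\delta$, let $\Sigma(S)$ be $|S|^{-1}$ times the $(d-1)$-dimensional volume of the face on which the constraint $z=S$ is an equality. In $d=1$ a nonempty face has volume one. The constraints $z=\pm\delta e_i$ confine $\mathcal C$ to a box whose sides have Gaussian tails, so $|\mathcal C|$ and $\Sigma(S)$ have all moments.

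Let $\psi,\phi$ be test functions and $G=g(\langle V,\phi\rangle)$, with $g$ smooth and Lipschitz. Then
$$\sum_S\psi(S)\,\mathbb E[\Sigma(S)G]=\mathbb E\Big[|\mathcal C|\Big(G\,\langle V,\psi\rangle-g'(\langle V,\phi\rangle)\,\langle\phi,\psi\rangle\Big)\Big].\tag{13}$$
Indeed, by linearity we may suppose that $\psi$ is nonzero at no more than one lattice point $S$. Moving $V$ in the direction $\psi$ then moves only one constraint. So $|\mathcal C|$ is absolutely continuous in that direction, with derivative $\psi(S)\Sigma(S)$, and (13) is the integration by parts formula.

Let $F_\delta$ be the measure with mass $\delta^{-d}\mathbb E\Sigma(S)$ at $S$. With $G=1$, equations (10) and (13) give $\int\psi\,dF_\delta=\langle m_\delta,\psi\rangle$. Hence $F_\delta$ converges vaguely on $\mathbb R^d\setminus\{0\}$ to an isotropic measure $F$. We claim that, for $\psi$ vanishing near the origin,
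$$\int\psi\,dF=\langle m,\psi\rangle,\qquad\text{and that}\qquad\rho(dS)=S_1^+\,F(dS).\tag{14}$$

Only the second identity remains to be shown. As $x$ moves in the direction $e_1$, $y_\delta(x)$ jumps by $S$ when $x$ leaves a cell through its face $S$. For $S_1>0$, the projection of this face along $e_1$ has volume $S_1\Sigma(S)$. By (10), the lattice jumps therefore have intensity $S_1^+F_\delta$.

To pass to the limit, fix a realization as in Lemma 5. Near any $s$, and for small $\delta$, all minimizers lie close to the one or two minimizers at $se_1$. Their first coordinate is nondecreasing in $s$. When there are two minimizers, their first coordinates differ, so $y_\delta$ passes from one to the other in exactly one jump. All other nearby jumps are small. By compactness, the sum of $S_1\psi(S)$ over lattice jumps with $0\le s\le1$ converges to the same sum over shocks. By monotonicity and (9), it is bounded by $C(1+Y)\|\psi\|_\infty$. Dominated convergence proves (14).

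The same bound gives $\int(S_1^+)^2dF<\infty$, and hence $\int|S|^2dF<\infty$ by isotropy. So $\rho$ has finite mass outside every neighbourhood of the origin. For $\psi$ supported in $D_0$, equations (6), (7), (12) and (14) yield
$$r^H\int\psi(S/r)\,F(dS)=A\int\frac{\psi(z)}{|z|^{d+H}}\,dz+O\big(r^{\epsilon/2}\|\psi\|_{C^l}\big).\tag{15}$$

This is a smoothed form of (4). To make it pointwise we vary the curvature of the parabola. Let $\Sigma_h(S)$ be defined like $\Sigma(S)$, with $(1+h)|z|^2/2$ in place of $|z|^2/2$, where $0<h\le1$. If $1+h=\lambda^{2-H}$, scaling gives
$$\delta^{-d}\,\mathbb E\Sigma_h(S)=\lambda^{\omega+H}F_{\lambda\delta}(\{\lambda S\}),\qquad\omega=d(2-H).\tag{16}$$

Put $\phi(z)=\zeta(z/r)|z|^2/2$. Here $0\le\zeta\le1$ is smooth, equals one for $|z|\le2$, and vanishes for $|z|\ge4$. Then $\|\phi\|=Cr^{2-H}$. The cell of $V+h\phi$ is contained in the cell of $V$ with curvature $1+h$, and their constraints agree for $|S|\le2r$. For such $S$, (5) and the inequality $e^x\ge1+x$ give
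$$\mathbb E\Sigma_h(S)\ge\mathbb E\Sigma(S)-Chr^{2-H}\,\mathbb E[\Sigma(S)G],\qquad G=\Big(1+\frac{\langle V,\phi\rangle^2}{\|\phi\|^2}\Big)^{1/2}.\tag{17}$$

We bound the last term by (13). Take $\psi=\psi_0(\cdot/r)$, where $\psi_0\ge0$ is a test function supported in $|z|\le4$ and equal to one on $D_0$. Conditioning a Gaussian measure on a convex set does not increase the variance of a linear functional [20]. So under (10), given $p$, both $\langle V,\phi\rangle/\|\phi\|$ and $\langle V,\psi\rangle/\|\psi\|$ have variance at most one. By (7) and (11), their means are $O(P)$. Therefore, uniformly in $\delta$,
$$\delta^{-d}\sum_{r/2\le|S|\le2r}\mathbb E[\Sigma(S)G]\le C\|\psi\|=Cr^{-H}.$$
Let $\delta\to0$ along a subsequence in (16) and (17). For Borel subsets $I$ of $\{r/2<|S|<2r\}$ we obtain
$$\lambda^{\omega+H}F(\lambda I)\ge F(I)-h\,\mathcal E(I),$$
where the measure $\mathcal E$ does not depend on $h$ and has mass at most $Cr^{2-2H}$.

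Let $\tilde F,\tilde{\mathcal E}$ be the images of these measures under $u=\ln|S|$. Differentiating at $\lambda=1$ gives
$$\tilde F'+(\omega+H)\tilde F\ge-(2-H)\,\tilde{\mathcal E}$$
in the sense of distributions. Hence $\tilde F=e^{-Hu}f(u)\,du$, with $f$ locally of bounded variation. We take $f$ right-continuous. For $u<u'$ within $\ln2$ of $\ln r$,
$$e^{\omega(u'-u)}f(u')\ge f(u)-Cr^{2-H}.\tag{18}$$

By (15), a smooth average of $f$ over an interval of length $\ell\le1/2$ on either side of $\ln r$ equals $A|\mathbb S^{d-1}|+O(r^{\epsilon/2}\ell^{-l-1})$. Inequality (18) traps $f(\ln r)$ between these two averages, so
$$f(\ln r)=A|\mathbb S^{d-1}|+O\big(\ell+r^{\epsilon/2}\ell^{-l-1}+r^{2-H}\big).$$
Choose $\ell=r^\eta$ with $\eta=\epsilon/(2l+4)$. Since $F$ is isotropic, its density is $A|S|^{-d-H}[1+O(|S|^\eta)]$. With (14) this gives (4), which is integrable at the origin because $H<1$. Theorem 1 is proved. ∎

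We turn to the marginal case $n=1$, where the potential is a distribution and the flow must be defined by a limit. Let $\Phi\ge0$ be a smooth radial covariance function supported in the unit ball, with $\Phi(0)=1$. Let $X_u(y)$ be the centred Gaussian field with independent increments in $u\ge0$ and covariance
$$K_u(y-z)=\int_0^u\Phi(e^{u'}(y-z))\,du' .$$
The scales larger than one are supplied by an independent centred Gaussian field $W$, with $W(0)=0$ and
$$\mathbb E[W(y)-W(z)]^2=4d\int_{-\infty}^0\big[1-\Phi(e^{u'}(y-z))\big]du' .$$
Put $\gamma=\sqrt{2d}$. For $d=1$, the potential $W-\gamma X_u$ is the logarithmic potential of [7], with a smooth ultraviolet cutoff $e^{-u}$ and no infrared cutoff.

Write $R_u=\gamma u-X_u$. As $u\to\infty$, the measures $R_ue^{-\gamma R_u+du}\,dy$ converge almost surely to the critical chaos $M$ [21]. Given $M$, let $(y_i,h_i)$ be a Poisson process of intensity $M(dy)\,e^hdh$. For $T=2\nu<1$, the freezing theorem [22] states that $e^{\gamma X_u/T}dy$, times a deterministic factor, converges in law on compact sets to $\sum_ie^{-h_i/T}\delta_{y_i}$.

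Insert this measure, weighted by $e^{-W/T}$, in the Cole–Hopf formula at $t=1$ and let $T\to0$. This selects the point $y(x)=y_i$ that minimizes
$$h_i+W(y_i)+|y_i-x|^2/2 .$$
We take this as the definition of the inviscid flow at $n=1$, and define $\rho$ as before.

**Theorem 2.** *For this flow, in any dimension, $\rho(dS)=S_1^+F(dS)$, where $F$ is an isotropic probability measure and*
$$F(|S|\le s)\sim\frac1{\sqrt{\pi d\,\ln(1/s)}}\qquad(s\to0).\tag{19}$$
*In particular, for $d=1$, $\int_0^sS^{-1}\rho(dS)\sim\frac12(\pi\ln(1/s))^{-1/2}$.*

*Proof.* We use the following facts from [21] (Theorem 4, Proposition 5 and the appendix).

- The measure $M$ is stationary and has no atoms. The mass of a cube has all negative moments.
- For each $u$, $M=e^{\gamma X_u}M^{(u)}$ with $M^{(u)}$ independent of $X_u$.
- For $\beta>0$ and a unit cube $Q$, the measures $(\beta+R_u)\mathbf 1\{\inf_{u'\le u}R_{u'}>-\beta\}e^{-\gamma R_u+du}\,dy$ form a uniformly integrable martingale on $Q$. Its limit $M^\beta$ equals $M$ on $Q$ whenever $\beta>\beta_Q:=\sup_{u\ge0,\,y\in Q}(-R_u(y))$.
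- Under the probability measure $\beta^{-1}\mathbf 1_Q\,M^\beta(dy)\,d\mathbb P$, the process $\beta+R_u(y)$ is a three-dimensional Bessel process started at $\beta$. This holds in the filtration generated by $y$, $W$ and the field up to time $u$.

We first need a standard barrier estimate (cf. [23]):
$$\mathbb P(\beta_Q>\beta)\le C\beta e^{-\gamma\beta},\qquad\beta\ge1.\tag{20}$$
Suppose that $\min_QR_u$ first reaches $-\beta$ at a time in $(k,k+1]$. Cover $Q$ by $O(e^{dk})$ cubes of side $e^{-k}$ with centres in $Q$. For one of these cubes, with centre $y_0$, the path $R_u(y_0)$ stays above $-\beta$ until time $k$, and $R_k(y_0)+\beta\le\Delta$. Here $\Delta$ is the supremum of $R_k(y_0)-R_u(y)$ over $y$ in the cube and $k\le u\le k+1$.

Tilt $\mathbb P$ by the density $e^{-\gamma R_k(y_0)+dk}$. Then $R_u(y_0)$, $u\le k$, becomes a Brownian motion. The variable $\Delta$ has a Gaussian tail uniformly in $k$, because the rescaled field has uniformly Hölder covariance and a mean bounded above. The Brownian motion stays above $-\beta$ and ends below $j-\beta$ with probability at most $C\beta j^2(1+k)^{-3/2}$. Split according to $j=\lceil R_k(y_0)+\beta\rceil$. By Hölder's inequality, the original probability for one cube is at most
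$$Ce^{-dk-\gamma\beta}\sum_{j\ge1}e^{\gamma j}\big(\beta j^2(1+k)^{-3/2}\big)^{3/4}e^{-cj^2}.$$
Summing over the cubes and over $k$ proves (20).

Splitting according to the value of $\beta_Q$ and using Cauchy–Schwarz, we get for $u\ge1$
$$\mathbb E\Big(\int_Q(1+R_u^8)\,dM\Big)^{1/2}\le\sum_{\beta=1}^\infty\mathbb P(\beta_Q\ge\beta-1)^{1/2}\big(C\beta(\beta^8+u^4)\big)^{1/2}\le Cu^2.\tag{21}$$
The numbers $\mathbb E\sup_Qe^{-W/2-|y|^2/4}$ are summable over a tiling by unit cubes. Hence the Gibbs probability measure
$$\mu(dy)=Z^{-1}e^{-W(y)-|y|^2/2}M(dy)$$
is well defined. Also $\mathbb EZ^{-1/2}<\infty$, by the first fact above.

Two Poisson points $(y,h)$ and $(y',h')$ with $y_1'>y_1$ are tied at exactly one point $x=se_1$, with some common energy $E$. The change of variables $(h,h')\to(s,E)$ gives $dh\,dh'=(y_1'-y_1)\,ds\,dE$. Let $Z_x$ be the partition function with the parabola centred at $x$. No other point has lower energy with probability $\exp(-Z_xe^E)$, and
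$$\int e^{2E}\exp(-Z_xe^E)\,dE=Z_x^{-2}.$$
The Mecke formula and stationarity now give $\rho=S_1^+F$, where $F$ is the law of $y'-y$ under $\mathbb E[\mu\otimes\mu]$. This law is isotropic.

As in (14), integration by parts relates $F$ to a mean profile. Given $W$ and $M^{(u)}$, $\mu$ is a Gibbs measure for the Gaussian field $\gamma X_u$. So $\mathbb E\int X_u\,d\mu=\gamma(u-\int K_u\,dF)$, that is,
$$\mathbb E\int R_u\,d\mu=\gamma\int K_u\,dF.\tag{22}$$

We evaluate the left side. Under the Bessel measure above, $R_u(y)/\sqrt u$ converges in law to the length of a standard Gaussian vector in $\mathbb R^3$. By the Markov property this remains true given the past up to any fixed time. By martingale convergence it therefore holds under every absolutely continuous measure. On $\{y\in Q,\ \beta_Q<\beta\}$, the measure $\mu(dy)\,d\mathbb P$ is of this kind. Letting $\beta\to\infty$ and summing over $Q$, we find the same limit law under $\mu(dy)\,d\mathbb P$.

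Moreover, by Jensen's inequality, Cauchy–Schwarz and (21),
$$\mathbb E\int R_u^2\,d\mu\le\big(\mathbb EZ^{-1/2}\big)^{1/2}\Big(\mathbb E\Big(\int R_u^8\,e^{-W-|y|^2/2}\,dM\Big)^{1/2}\Big)^{1/2}\le Cu .$$
So the means converge too, and $\mathbb E\int R_u\,d\mu\sim2\sqrt{2u/\pi}$.

Finally, $K_u(S)=\min(u,\ln_+(1/|S|))+O(1)$ uniformly. Thus (22) becomes
$$\int_0^uF(|S|\le e^{-u'})\,du'\sim2\sqrt{\frac u{\pi d}} .$$
The integrand is monotone, so the monotone density theorem gives (19). ∎

We can now compare the three regimes in $d=1$. Replacing $M$ by Lebesgue measure and $W$ by zero makes $F$ Gaussian and gives Kida's law, $\rho(S)\propto Se^{-S^2/4}$. For $n<1$ in the range of Theorem 1, the density diverges as $S^{-(1-n)/2}$. At $n=1$, Theorem 2 shows that $\int_0^1S^{-1-\theta}\rho(dS)$ is finite exactly when $\theta\le0$. In this sense $\tau=0$, as measured in [7]. However, $\rho((0,s))=o(s)$, so the density cannot tend to a positive constant.

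Equation (19) is the integrated form of $\rho(S)\sim\frac1{4\sqrt\pi}(\ln(1/S))^{-3/2}$. The same power $3/2$ was predicted for two-replica correlations in logarithmic landscapes in [24,25]. We have not proved this pointwise form at $n=1$, nor treated the opposite order of the two limits there. Theorem 1 also leaves open the numerical value of $a$ outside the Brownian case.
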